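# SHARP APPROXIMATION ORDERS FOR FINITE ELEMENT SUBSOLUTIONS OF $H(\nabla u)=0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ennaji, Igbida and Nguyen compute the maximal subsolution of a Hamilton–Jacobi equation by maximizing an integral over finite element functions of degree $k$ whose gradient lies in $Z=\{H\le0\}$. We determine how close such functions can come to the solution when $Z$ is a fixed convex body with $0$ in its interior, the domain is a convex polytope and the mesh is quasi-uniform. Nonzero Dirichlet data are imposed as an inequality. If $Z$ is uniformly convex of power type $m$, the worst-case distance in the maximum norm is of order $h$ for $k>m-1$, of order $h\log(1/h)$ for $k=m-1$, and of order $h^{km/((k+1)(m-1))}$ for $k<m-1$. Without uniform convexity it is of order $h^{k/(k+1)}$. The lower bounds hold for a point source, on meshes uniformly transversal to one direction. On an arbitrary quasi-uniform mesh, a suitably rotated cube $Z$ and a suitably placed source give an error of at least $ch^{2k/(2k+1)}$.

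## 1. INTRODUCTION

**1.1. Motivation and related works.** Consider the Hamilton–Jacobi (HJ) equation $H(x,\nabla u)=0$ in $\Omega\setminus D$, with $u=g$ on a closed set $D$. Suppose that the sets $Z(x)=\{H(x,\cdot)\le0\}$ are compact, convex and contain $0$. Ennaji, Igbida and Nguyen [8] characterize the maximal subsolution as the solution of
$$\max\Big\{\int_\Omega v\,dx:\ \nabla v(x)\in Z(x)\ \text{a.e.},\ v=g\text{ on }D\Big\}.\tag{1.1}$$
In [8, Section 4.2] they restrict (1.1) to continuous piecewise polynomials of degree $k$ and solve the resulting convex problem by the augmented Lagrangian algorithm ALG2. The Hamiltonian enters only through a projection, so balls, ellipses and polygons are treated in the same way. Related methods appear in [2] for distance functions and in [3] for optimal transport.

The discretization error is not estimated in [8]. A Lipschitz function is within $O(h)$ of its interpolant, so one might expect first order. However, the constraint is active almost everywhere at the solution, and the interpolant is in general not admissible.

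The closest estimate that we know is due to Générau, Oudet and Velichkov [9, Proposition 5.2]. They impose $|\nabla v|\le1$ on a surface with a point source, add a Dirichlet energy to the functional, and obtain the rate $h^{1/2}$ for $k=1$. Mosco convergence of discretized constraint sets is discussed in [10]. Error identities for Crouzeix–Raviart elements, again in the presence of a Dirichlet energy, are proved in [1]. We know of no earlier sharp rate for the conforming discretization of (1.1).

**1.2. Main contributions.** We take $Z$ independent of $x$, with $0$ in its interior, and use quasi-uniform meshes of a convex polytope. The Dirichlet condition is relaxed to $v\le g$; this is unnecessary when $g=0$. Let $m\in[2,\infty]$ be the power type of convexity of $Z$ (Definition 2.1). Ellipsoids have $m=2$, and $m=\infty$ imposes no condition. Put $m'=m/(m-1)$, with $\infty'=1$, and
$$\omega(h)=\begin{cases}h&\text{if }m<k+1,\\ h\log(1/h)&\text{if }m=k+1,\\ h^{km'/(k+1)}&\text{if }m>k+1.\end{cases}\tag{1.2}$$

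We prove that some admissible finite element function is always within $C\omega(h)$ of $u$ in the maximum norm. For every pair $(m,k)$ we then give an example in which none is closer than $c\,\omega(h)$, provided that the facets of the mesh are uniformly transversal to one fixed direction. For the degrees of most practical interest, the worst-case orders are as follows.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Euclidean ball | $h\log(1/h)$ | $h$ | $h$ |
| Cube | $h^{1/2}$ | $h^{2/3}$ | $h^{k/(k+1)}$ |

The order $h^{k/(k+1)}$ also occurs for the polygon of [8, Section 5.8], on a standard mesh of the unit square. Without any transversality assumption we obtain the weaker lower bound $h^{2k/(2k+1)}$, for a cube and a source chosen after the mesh. Thus no degree and no quasi-uniform mesh give a first order estimate that is uniform over these problems. All our examples are nondegenerate, so they also limit what can be proved under the more general assumptions of [8].

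Several of the ideas have antecedents. For $m=\infty$ the upper bound is the usual argument of smoothing, interpolating and rescaling, as in [9]. For finite $m$ we smooth at many scales, and at each scale we pay for the errors with the gain in Jensen's inequality. This use of uniform convexity is in the spirit of Pisier's martingale inequalities [11]. The lower bounds show that the constraint forces a numerical dissipation along characteristics. The exponent $k/(k+1)$ is familiar from difference schemes for linear transport [4], and $h\log(1/h)$ from upwind schemes with a point source [12]. Choné and Le Meur [5] found a related conflict between mesh directions and a convexity constraint.

**1.3. Plan of the paper.** Section 2 describes the discrete problem and states the results. Section 3 proves the upper bound. Section 4 establishes the dissipation inequality, and Section 5 contains the examples.

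## 2. THE DISCRETE MAXIMIZATION PROBLEM

**2.1. Preliminaries.** Let $N\ge2$ and let $\Omega\subset\mathbb R^N$ be a bounded open convex polytope. Let $Z$ be compact and convex, with $B(0,r)\subset Z\subset \overline B(0,R)$ for some $r,R>0$. We write $\sigma$ for its support function and $\sigma^*$ for its gauge. For a convex open set $U$, let $\mathcal S(U)$ be the set of Lipschitz functions $w$ with $\nabla w\in Z$ a.e. in $U$. Equivalently, $w(x)-w(y)\le\sigma(x-y)$ for all $x,y\in U$.

Let $D\subset\overline\Omega$ be closed and nonempty, and let $g$ satisfy $g(x)-g(y)\le\sigma(x-y)$ on $D$. The solution of (1.1) is
$$u(x)=\min_{y\in D}\{g(y)+\sigma(x-y)\}.$$
This formula defines an element of $\mathcal S(\mathbb R^N)$. Every $w\in\mathcal S(\Omega)$ with $w\le g$ on $D$ satisfies $w\le u$.

Let $\mathcal T_h$ be a conforming triangulation of $\overline\Omega$. We assume that each simplex has diameter at most $h$ and contains a ball of radius $\vartheta h$, where $\vartheta>0$ is fixed. Let $\mathcal X_h$ be the space of continuous functions whose restriction to each simplex lies in $\mathbb P_k$, the polynomials of degree at most $k\ge1$. Set
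$$\mathcal K_h=\{v\in\mathcal X_h\cap\mathcal S(\Omega):\ v\le g\text{ on }D\}.$$
For $k\le2$ the gradient constraint is equivalent to its restriction to the vertices of each simplex. We use $v\le g$ because equality may be impossible in $\mathcal X_h$. Lower bounds for $\mathcal K_h$ apply a fortiori when equality is imposed.

Let $u_h$ maximize $\int_\Omega v\,dx$ over $\mathcal K_h$. Since $v\le u$ for all $v\in\mathcal K_h$, the function $u_h$ is a best $L^1$ approximation of $u$ from $\mathcal K_h$.

**Definition 2.1.** Let $2\le m<\infty$. The body $Z$ is *$m$-convex* if there is $c_0>0$ such that
$$B\Big(\frac{p+q}2,\,c_0|p-q|^m\Big)\subset Z\quad\text{for all }p,q\in Z.$$
Every $Z$ is called $\infty$-convex.

We write $Z_m$ for the unit ball of the $\ell^m$ norm. It is $m$-convex by Clarkson's inequality [7], and its support function is the $\ell^{m'}$ norm.

**Definition 2.2.** Let $0<\kappa\le1$. A facet with unit normal $n$ is *$\kappa$-transversal* to a vector $e$ if $|\langle n,e\rangle|\ge\kappa$. A mesh is $\kappa$-transversal to $e$ if all its facets are.

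Suppose that a family of meshes has finitely many facet normals, as do the uniform refinements of a planar triangulation. Then, for almost every direction, it is $\kappa$-transversal with $\kappa$ independent of $h$.

We write $\operatorname{avg}$ for a mean value. The positive constants $c,C,h_0$ may depend on $\Omega,Z,m,k,\vartheta$, but not on $h$, $D$, $g$ or the particular mesh.

**2.2. Statement of the results.**

**Theorem 2.3.** *Let $Z$ be $m$-convex and $h\le h_0$. There is $v\in\mathcal K_h$ such that*
$$0\le u-v\le C\omega(h)\quad\text{in }\overline\Omega.$$
*If $g=0$, one can take $v=0$ on $D$. In particular, $\|u-u_h\|_{L^1}\le C\omega(h)$.*

With $D=\overline\Omega$, this is an approximation theorem for arbitrary subsolutions. For instance, every 1-Lipschitz function is within $Ch\log(1/h)$ of a 1-Lipschitz piecewise affine function on $\mathcal T_h$.

In the next three theorems $g=0$, and we normalize the domain so that $[-1,1]^N\subset\Omega$. In the first two, $c$ and $h_0$ may also depend on $\kappa$.

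**Theorem 2.4.** *For every $k\ge1$ and $m\in[2,\infty]$ there is an $m$-convex body $Z$ with the following property. If $D=\{0\}$, $h\le h_0$ and $\mathcal T_h$ is $\kappa$-transversal to $e_1$, then*
$$\|u-v\|_{L^\infty}\ge c\,\omega(h)\quad\text{for all }v\in\mathcal K_h.$$
*One can take $Z=Z_m$, except when $m=k+1\ge3$.*

**Theorem 2.5.** *Let $Z=Z_m$, let $h\le h_0$, and let $\mathcal T_h$ be $\kappa$-transversal to $e_1$.*

1) *If $m<k+1$ or $(m,k)=(2,1)$, then $\|u-u_h\|_{L^1}\ge c\,\omega(h)$ for $D=\{0\}$.*
2) *If $m>k+1$, the same bound holds for a suitable $D$ depending on $h$ and $\kappa$. There is also a fixed $D$ for which $\|u-u_h\|_{L^1}\ge c\,\omega(h)/\log^2(1/h)$.*

**Theorem 2.6.** *For every mesh $\mathcal T_h$ as in Section 2.1 with $h\le h_0$, there are a rotation $O$ and a point $x_0\in\Omega$ such that, for $Z=OZ_\infty$ and $D=\{x_0\}$,*
$$\|u-v\|_{L^\infty}\ge c\,h^{2k/(2k+1)}\quad\text{for all }v\in\mathcal K_h.$$
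*Here $c$ and $h_0$ depend only on $N,k,\vartheta$.*

These results concern the discrete problem, whatever algorithm is used to solve it. The maximum norm bound in Theorem 2.3 is for the best approximation, and we do not claim it for $u_h$. We leave open whether the logarithm is needed in $L^1$ when $m=k+1\ge3$, and whether the exponent in Theorem 2.6 can be lowered to $k/(k+1)$.

## 3. APPROXIMATION OF SUBSOLUTIONS

**3.1. Smooth subsolutions with slack.** We look for a smooth subsolution whose distance from the constraint dominates its interpolation error at every point.

**Proposition 3.7.** *Let $Z$ be $m$-convex and fix $M\ge1$. For small $h$ there is a smooth $z\in\mathcal S(\mathbb R^N)$ such that $|z-u|\le C\omega(h)$ in $\Omega$, $|D^iz|\le Ch^{1-i}$ for $1\le i\le k+1$, and*
$$Mh^k|D^{k+1}z(y)|\le6\big(1-\sigma^*(\nabla z(x))\big)\quad\text{whenever }|x-y|\le h.\tag{3.3}$$
*The constants may depend on $M$.*

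We measure slack by the concave function $s(p)=1-\sigma^*(p)^2$, which is nonnegative on $Z$. The proof uses three lemmas, in which $m<\infty$.

**Lemma 3.8.** *There is $c_1>0$ such that every random vector $X$ with values in $Z$ satisfies*
$$s(\mathbb EX)\ge\mathbb Es(X)+c_1\mathbb E|X-\mathbb EX|^m.$$

*Proof.* Let $p=\alpha\hat p$ and $q=\beta\hat q$, with $0\le\alpha\le\beta\le1$ and $\hat p,\hat q\in\partial Z$. Definition 2.1 gives $\sigma^*((\hat p+\hat q)/2)\le1-c|\hat p-\hat q|^m$. Since $p+q=\alpha(\hat p+\hat q)+(\beta-\alpha)\hat q$, it follows that
$$\sigma^*\Big(\frac{p+q}2\Big)\le\frac{\alpha+\beta}2-c\alpha|\hat p-\hat q|^m.$$
Squaring gives
$$s\Big(\frac{p+q}2\Big)-\frac{s(p)+s(q)}2\ge\frac{(\beta-\alpha)^2}4+c\alpha^2|\hat p-\hat q|^m\ge c'|p-q|^m.$$
The last step uses $m\ge2$ and $|p-q|\le\alpha|\hat p-\hat q|+R(\beta-\alpha)$. Apply this inequality to $X$ and $\mathbb EX$ and take expectations. The result follows because $\mathbb Es((X+\mathbb EX)/2)\le s(\mathbb EX)$. $\square$

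Let $\gamma$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and put $\gamma_\varepsilon=\varepsilon^{-N}\gamma(\cdot/\varepsilon)$. Then
$$|D^i\gamma_\varepsilon|\le C_i\varepsilon^{-i}\gamma_\varepsilon,\qquad\gamma_\varepsilon(x)\ge \exp(-|x-y|/\varepsilon)\,\gamma_\varepsilon(y).\tag{3.4}$$
To $w\in\mathcal S(\mathbb R^N)$ and $\varepsilon>0$ we associate
$$z=\gamma_\varepsilon*w,\qquad S=s(\nabla z),\qquad A=Mh^k|D^{k+1}z|,\qquad\mu=M(h/\varepsilon)^k,$$
$$V(x)=\int\gamma_\varepsilon(x-y)|\nabla w(y)-\nabla z(x)|^m\,dy.$$

**Lemma 3.9.** *The following hold with constants independent of $w,\varepsilon,h,M$.*

1) $S\ge\gamma_\varepsilon*s(\nabla w)+c_1V$.
2) $S(y)\le\exp(|x-y|/\varepsilon)S(x)$ *and* $V(x)\le2^m\exp(|x-y|/\varepsilon)V(y)$.
3) $A\le C\mu V^{1/m}$.
4) $\gamma_{\varepsilon/2}*\big(|\nabla w-\nabla z|^m+\varepsilon^{-m}|w-z|^m\big)\le CV$.

*Proof.* Part 1) is Lemma 3.8.

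Put $\theta=\exp(-|x-y|/\varepsilon)$. By (3.4), $\nabla z(x)=\theta\nabla z(y)+(1-\theta)p$ for some $p\in Z$. Concavity gives $S(x)\ge\theta S(y)$; this step does not use $m$-convexity. For any vector $q$ we have $V(x)\le2^m(\gamma_\varepsilon*|\nabla w-q|^m)(x)$. Taking $q=\nabla z(y)$ and using (3.4) completes 2).

For 3), apply (3.4) and Hölder's inequality to
$$D^{k+1}z(x)=\int D^k\gamma_\varepsilon(x-y)\otimes(\nabla w(y)-\nabla z(x))\,dy.$$

For 4), rescale to $\varepsilon=1$, fix $x$, and put $f=|\nabla w-\nabla z(x)|$. Then $|\nabla w-\nabla z|\le f+\gamma*f$. Since convolution with $\gamma$ preserves affine functions,
$$|w-z|(y)\le\int\gamma(\xi)|\xi|\int_0^1f(y-t\xi)\,dt\,d\xi\le C(\Gamma*f)(y),$$
where $\Gamma(\zeta)=(1+|\zeta|^{1-N})\exp(-|\zeta|)$. Indeed, the substitution $\zeta=t\xi$ produces a kernel bounded by $C|\zeta|^{1-N}\int_{|\zeta|}^\infty\varrho^{N-1}\exp(-\varrho)\,d\varrho$.

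As $\Gamma$ is integrable and $\gamma\le C\Gamma$, the function in parentheses in 4) is at most $C(f^m+\Gamma*f^m)$. The inequality $2|y-\zeta|+|\zeta|\ge|y|+|y-\zeta|$ gives $\gamma_{1/2}*\Gamma\le C\gamma$, and also $\gamma_{1/2}\le C\gamma$. We conclude because $V(x)=(\gamma*f^m)(x)$. $\square$

We say that $w$ is *regular at scale $\varepsilon$* if
$$A+\tfrac12c_1V\le S\quad\text{in }\mathbb R^N.\tag{3.5}$$
Parts 1) and 3) give $c_1V\le S$ and $A\le C\mu S^{1/m}$. Hence there is a constant $C_*$ such that
$$\text{the inequality (3.5) holds at every point where }S\ge C_*\mu^{m'}.\tag{3.6}$$
The main step is to pass from one scale to a finer one without leaving $\mathcal S(\mathbb R^N)$.

**Lemma 3.10.** *If $w\in\mathcal S(\mathbb R^N)$ is regular at scale $\varepsilon$, there is $\tilde w\in\mathcal S(\mathbb R^N)$, regular at scale $\varepsilon/3$, such that*
$$|\tilde w-w|\le C\varepsilon\mu^{1/(m-1)}.$$

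*Proof.* Let $\psi$ be the odd function with $\psi'(t)=\min(1,t^{-2})$, so that $|\psi|\le2$. We will choose a small constant $\tau\in(0,1)$ and then a large constant $\Lambda$. Set
$$a=\Lambda\mu^{1/(m-1)},\qquad\tilde w=w+a\varepsilon\,\psi\Big(\frac{z-w}{a\varepsilon}\Big),\qquad\lambda=\psi'\Big(\frac{z-w}{a\varepsilon}\Big).$$
Then $|\tilde w-w|\le2a\varepsilon$, and almost everywhere
$$\nabla\tilde w=\lambda\nabla z+(1-\lambda)\nabla w\in Z,\qquad s(\nabla\tilde w)\ge\lambda S.$$
Write $\tilde\gamma=\gamma_{\varepsilon/3}$, and let $\tilde S,\tilde A,\tilde V$ be associated with $\tilde w$ and $\varepsilon/3$. We check (3.5) for these quantities at a fixed point $x$.

*Case 1: $S(x)\ge\tau a^m$.* By Lemma 3.9, the mean of $|w-z|^m$ over $B(x,\varepsilon)$ is at most $C\varepsilon^mS(x)$. Thus $|w-z|\le C\varepsilon S(x)^{1/m}$ on at least half of this ball. On that set $S\ge S(x)/3$, and since $m\ge2$,
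$$\lambda S\ge cS(x)\min\{1,a^2S(x)^{-2/m}\}\ge c\min\{S(x),a^m\}\ge c\tau a^m.$$
Therefore $\tilde S(x)\ge\tilde\gamma*(\lambda S)(x)\ge c\tau\Lambda^m\mu^{m'}$. When $\Lambda$ is large in terms of $\tau$, this exceeds $C_*(3^k\mu)^{m'}$, and (3.6) applies.

*Case 2: $S(x)<\tau a^m$.* Let $E=\{|w-z|>a\varepsilon\}$, so that $\lambda=1$ outside $E$. Part 2) of Lemma 3.9 gives $\tilde\gamma(x-y)S(y)\le C\tau a^m\gamma_{\varepsilon/2}(x-y)$. Also $a^m\mathbf 1_E\le\varepsilon^{-m}|w-z|^m$. By part 4), $\tilde\gamma*(\mathbf 1_ES)(x)\le C\tau V(x)$, and hence
$$\tilde\gamma*S(x)\le\tilde\gamma*s(\nabla\tilde w)(x)+C\tau V(x).\tag{3.7}$$

Next, $|\nabla\tilde w-\nabla z|\le\mathbf 1_E|\nabla w-\nabla z|$ and $\mu=\Lambda^{1-m}a^{m-1}$. Young's inequality gives
$$\mu|\nabla\tilde w-\nabla z|\le\Lambda^{1-m}\big(\varepsilon^{-m}|w-z|^m+|\nabla w-\nabla z|^m\big).$$
Split $\tilde w=z+(\tilde w-z)$, and in the second term put $k$ derivatives on $\tilde\gamma$. By (3.4) and part 4),
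$$\tilde A(x)\le\tilde\gamma*A(x)+C\Lambda^{1-m}V(x).\tag{3.8}$$
Finally, the regularity of $w$ and part 2) give
$$\tilde\gamma*A(x)\le\tilde\gamma*S(x)-cV(x).\tag{3.9}$$

Choose $\tau$ and $\Lambda$ so that, in addition, $C\tau+C\Lambda^{1-m}\le c$. Combining (3.7)–(3.9) with part 1) for $\tilde w$, we obtain
$$\tilde A(x)\le\tilde\gamma*s(\nabla\tilde w)(x)\le\tilde S(x)-c_1\tilde V(x).\qquad\square$$

*Proof of Proposition 3.7.* Subtracting a constant, we may assume that $|u|\le C$ in $\Omega$. Put $\varepsilon_j=3^jh$ and $\mu_j=M3^{-jk}$. Let $J$ be the least integer with $\varepsilon_J\ge h^{k/(k+1)}$.

Suppose that $m<\infty$. Let $\delta=C_*\mu_J^{m'}\le Ch^{km'/(k+1)}$, which is less than $1$ for small $h$. For $w_J=(1-\delta)u$ we have $S\ge\delta$. By (3.6), $w_J$ is regular at scale $\varepsilon_J$. Applying Lemma 3.10 $J$ times gives a function $w_0$ that is regular at scale $h$. Then $z=\gamma_h*w_0$ satisfies, in $\Omega$,
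$$|z-u|\le Ch^{km'/(k+1)}+Ch\sum_{j=0}^J3^{j(1-k/(m-1))}\le C\omega(h).$$
The three cases in (1.2) correspond to the ratio of this geometric sum being less than, equal to, or greater than $1$.

If $m=\infty$, take $z=(1-\delta)\gamma_{\varepsilon_J}*u$ with $\delta=C\mu_J$. For large $C$, (3.4) gives $A\le\delta\le S$. Moreover $|z-u|\le C(\delta+\varepsilon_J)\le Ch^{k/(k+1)}$ in $\Omega$.

In both cases $A\le S$, and the final smoothing scale is at least $h$. The derivative bounds follow from (3.4). For $|x-y|\le h$ we have $A(y)\le S(y)\le3S(x)\le6(1-\sigma^*(\nabla z(x)))$. $\square$

**3.2. Interpolation.**

*Proof of Theorem 2.3.* Let $I_h$ be the Lagrange interpolation operator. On each simplex $T$, the standard estimates [6] give $|I_hz-z|\le Ch\max_T|\nabla z|$ and
$$\sigma^*(\nabla I_hz-\nabla z)\le C_Ih^k\max_T|D^{k+1}z|.$$
Take $z$ from Proposition 3.7 with $M=12C_I$. By (3.3), the right-hand side is at most $\frac12(1-\sigma^*(\nabla z))$ at every point of $T$. Thus $I_hz\in\mathcal S(\Omega)$, and $v=I_hz-C\omega(h)$ proves the first assertion.

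Now let $g=0$, so that $u\ge0$. Choose $C'$ such that $z_1=z-C'\omega(h)$ is nonpositive on every simplex meeting $D$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $0\le\chi'\le1$, and $\chi'=1$ on $[1,\infty)$. For a large constant $L$, define $F$ by
$$F(0)=0,\qquad F'(t)=1-\exp\big(-\chi(t/(Lh))\big).$$
Then $t_+-2Lh\le F(t)\le t_+$, and $|F^{(l)}|\le C(Lh)^{1-l}(1-F')$ for $2\le l\le k+1$.

Put $\hat z=F(z_1)$ and $\beta=1-F'(z_1)$. The chain rule and the bounds on $D^iz$ give
$$1-\sigma^*(\nabla\hat z)\ge\max\{\beta,\,1-\sigma^*(\nabla z)\},\qquad h^k|D^{k+1}\hat z|\le h^k|D^{k+1}z|+C\beta/L.$$
On a simplex, $\beta$ varies by a factor of at most $\exp(R/L)$. Hence, for large $L$,
$$\sigma^*(\nabla I_h\hat z-\nabla\hat z)\le\tfrac12(1-\sigma^*(\nabla z))+\tfrac12\beta\le1-\sigma^*(\nabla\hat z).$$
So $v=I_h\hat z$ belongs to $\mathcal K_h$, vanishes on $D$, and is within $C\omega(h)$ of $u$. $\square$

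**Remark 3.11.** The bound $Ch^{k/(k+1)}$, with the condition $v\le g$, extends to convex sets $B(0,r)\subset Z(x)\subset\overline B(0,R)$ that are Lipschitz in $x$ for the Hausdorff distance. Normalize the maximal subsolution so that $|u|\le C$. Put $\varepsilon=h^{k/(k+1)}$ and
$$z(x)=\int u((1-\varepsilon)x+\varepsilon y)\varphi(y)\,dy,$$
where $\varphi\in C_c^\infty(\Omega)$ is a probability density. Then $\nabla z(x)\in Z(x)+B(0,C\varepsilon)$ and $h^k|D^{k+1}z|\le C\varepsilon$. Hence $(1+C\varepsilon)^{-1}I_hz-C'\varepsilon$ is admissible for suitable $C,C'$. By Theorem 2.4, $k/(k+1)$ is the exact worst-case order in this larger class too.

## 4. DISSIPATION ALONG CHARACTERISTICS

**4.1. The basic inequality.** Fix $x_0\in\mathbb R^N$, a vector $e=e_1+\alpha e_2$ with $|\alpha|\le1$, numbers $a<b$, and $\varepsilon\ge2h$. Define
$$W=\{\xi:\ \xi_1=0,\ |\xi_2|\le2\varepsilon,\ |\xi_i|\le h\text{ for }i\ge3\},$$
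$$Q=\{x_0+te+\xi:\ a\le t\le b,\ \xi\in W\},\qquad\Sigma_t=\{x_0+te+ye_2:\ |y|\le\varepsilon\}.$$
We assume that $Q\subset\Omega$. For $w\in\mathcal S(\Omega)$ and $\xi\in W$, put
$$\Delta_w(\xi)=(b-a)\sigma(e)-w(x_0+be+\xi)+w(x_0+ae+\xi)\ge0.$$
This is the amount by which $w$ falls short of maximal growth in the direction $e$.

Let $I\subset[a+h,b-h]$ be a measurable set such that, for $t\in I$, every facet meeting $\Sigma_t$ is $\kappa$-transversal to $e$. The next result says that a discrete subsolution can grow at nearly the maximal rate only if its cross-sections are nearly polynomial.

**Proposition 4.12.** *Let $v\in\mathcal X_h\cap\mathcal S(\Omega)$, and put $\mathcal E(t)=\min_{P\in\mathbb P_k}\max_{\Sigma_t}|v-P|$. Then*
$$\int_I\mathcal E(t)\,dt\le C_2\,\frac{\varepsilon^{k+1}}{(\kappa h)^k}\operatorname{avg}_W\Delta_v,$$
*where $C_2$ depends only on $N,k,\vartheta$.*

*Proof.* Let $d=\sigma(e)-\langle\nabla v,e\rangle$, which is nonnegative by the constraint. Write $v_T$ and $d_T$ for the polynomials on $\mathbb R^N$ that agree with $v$ and $d$ on a simplex $T$. Put $\bar d_T=h^{-N}\int_Td$. Since $d_T\ge0$ on $T$, equivalence of norms on $\mathbb P_{k-1}$ gives
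$$|d_T(x)|\le C(\varrho/h)^{k-1}\bar d_T\quad\text{if }\operatorname{dist}(x,T)\le\varrho\text{ and }\varrho\ge h.$$

Let $t\in I$, and let $T,T'$ share a facet that meets $\Sigma_t$. The polynomial $v_T-v_{T'}$ vanishes on the hyperplane of this facet, and its derivative along $e$ is $d_{T'}-d_T$. For $x\in\Sigma_t$, the point $x-\theta e$ lies on the hyperplane for some $|\theta|\le2\varepsilon/\kappa$. Integrating along $e$ gives
$$\max_{\Sigma_t}|v_T-v_{T'}|\le C(\varepsilon/\kappa)^kh^{1-k}(\bar d_T+\bar d_{T'}).$$

Any two simplices meeting $\Sigma_t$ are joined by a chain of distinct simplices in which consecutive ones share a facet meeting $\Sigma_t$. Indeed, a small convex neighbourhood of $\Sigma_t$ meets no other facets, and it stays connected when the faces of dimension at most $N-2$ are removed. Taking $P=v_T$ for one such simplex, we find
$$\mathcal E(t)\le C(\varepsilon/\kappa)^kh^{1-k}\sum_{T\cap\Sigma_t\ne\emptyset}\bar d_T.$$
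Every simplex in this sum lies in $Q$, and it meets $\Sigma_t$ only for $t$ in an interval of length at most $h$. Hence
$$\int_I\mathcal E\,dt\le C(\varepsilon/\kappa)^kh^{2-k-N}\int_Qd\,dx.$$
It remains to note that $\int_Qd=\int_W\Delta_v$ and $|W|=2^N\varepsilon h^{N-2}$. $\square$

**4.2. A lower bound for the error.**

**Corollary 4.13.** *Let $\eta>0$ and $K\ge1$. Assume that*

1) $\Delta_u\le K\eta$ *on* $W$;
2) $\operatorname{avg}_{\Sigma_t}|u-P|\ge\eta$ *for all* $t\in I$ *and* $P\in\mathbb P_k$;
3) $2KC_2\varepsilon^{k+1}\le|I|(\kappa h)^k$.

*Then, for every $v\in\mathcal K_h$, the error $\ell=u-v$ satisfies*
$$\operatorname{avg}_{t\in I}\operatorname{avg}_{\Sigma_t}\ell+\operatorname{avg}_{\xi\in W}\ell(x_0+be+\xi)\ge\eta/2.\tag{4.10}$$

*Proof.* Since $\ell\ge0$, we have $\Delta_v(\xi)\le K\eta+\ell(x_0+be+\xi)$. By Proposition 4.12 and 3),
$$\operatorname{avg}_I\mathcal E\le\eta/2+\operatorname{avg}_{\xi\in W}\ell(x_0+be+\xi).$$
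By 2), $\eta\le\operatorname{avg}_{\Sigma_t}\ell+\mathcal E(t)$ for $t\in I$. Average this over $I$. $\square$

## 5. EXAMPLES

Throughout this section $g=0$, $v\in\mathcal K_h$ and $\ell=u-v\ge0$. When $D=\{0\}$ we have $u=\sigma$, and $\ell$ is nondecreasing along rays from the origin. Sections 5.1–5.4 prove Theorems 2.4 and 2.5.

**5.1. The case $m>k+1$.** Let $Z=Z_m$ and $D=\{0\}$. Here $1\le m'<2$. Use Section 4 with $x_0=0$, $e=e_1$, $a=1/4$, any $b\in[1/2,3/4]$, and any $I\subset[3/10,2/5]$ with $|I|\ge1/20$. For $t\in[1/4,3/4]$ and $\xi\in W$,
$$u(te_1+\xi)=t+\frac{t^{1-m'}}{m'}\sum_{i\ge2}|\xi_i|^{m'}+O(\varepsilon^{2m'}).$$
The function $|y|^{m'}$ has positive distance from $\mathbb P_k$ in $L^1(-1,1)$. So, for small $\varepsilon$, conditions 1) and 2) of Corollary 4.13 hold with $\eta=c\varepsilon^{m'}$ and a fixed $K$. Condition 3) holds for
$$\varepsilon=c_3(\kappa h)^{k/(k+1)},\tag{5.11}$$
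with $c_3$ small. None of these constants depends on $\kappa$. For fixed $\kappa$ and small $h$ we have $\varepsilon\ge2h$, and (4.10) gives
$$\|\ell\|_{L^\infty}\ge c\,\varepsilon^{m'}.\tag{5.12}$$
This proves Theorem 2.4 in the present case.

For the $L^1$ bounds, let $Y\subset[-1,1]$ be closed and take $D=\{x\in[-1,1]^N:x_1=0,\ x_2\in Y\}$. On $[-1,1]^N$,
$$u(x)=\big(|x_1|^{m'}+\operatorname{dist}(x_2,Y)^{m'}\big)^{1/m'}.$$
Suppose that $y_0\in Y\cap[-\frac12,\frac12]$ is at distance at least $4\varepsilon$ from the rest of $Y$. The preceding argument applies at $x_0=(0,y_0,x'')$ for every $x''\in[-\frac12,\frac12]^{N-2}$. Averaging (4.10) over $b$ and $x''$ gives
$$\int_{\Omega\cap\{|x_2-y_0|<2\varepsilon\}}\ell\,dx\ge c\,\varepsilon^{1+m'}.$$
These slabs are disjoint. If there are $n$ such points $y_0$, then $\|\ell\|_{L^1}\ge cn\varepsilon^{1+m'}$.

For $Y=4\varepsilon\mathbb Z\cap[-1,1]$ we have $n\ge c/\varepsilon$. For the fixed set $Y=\{0\}\cup\{1/\log j:j\ge8\}$, the gaps next to $1/\log j$ are at least $1/((j+1)\log^2(j+1))$, so $n\ge c/(\varepsilon\log^2(1/\varepsilon))$. This proves part 2) of Theorem 2.5. $\square$

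**5.2. The case $m<k+1$.** Let $Z=Z_m$ and $D=\{0\}$. If $\sigma$ agreed with a polynomial on a ball, that polynomial would be linear by Euler's identity. This is impossible, because the $\ell^{m'}$ norm is strictly convex. By compactness, the uniform distance from $\sigma$ to $\mathbb P_k$ on $B(x,\vartheta)$ is bounded below for $|x|\le1$.

Apply this, after scaling, in a simplex containing $0$. We find $\ell(x_*)\ge ch$ at some point with $|x_*|\le h$. Since $\ell$ is $2R$-Lipschitz, $\ell\ge ch/2$ on a ball $B(x_*,c'h)\subset B(0,2h)$. The rays from $0$ that meet this ball fill a solid angle bounded below. On these rays, $\ell\ge ch/2$ for $2h\le|x|\le1$. Hence both norms of $\ell$ are at least $c''h$. $\square$

**5.3. The Eikonal equation with $k=1$.** Let $Z=Z_2$ and $u(x)=|x|$. Constants may now depend on $\kappa$. With $\hat x=x/|x|$, the radial derivative of $\ell$ is
$$d=1-\langle\nabla v,\hat x\rangle=\tfrac12(1-|\nabla v|^2)+\tfrac12|\nabla v-\hat x|^2.\tag{5.13}$$
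Let $t=4^{-j}$ with $j\ge1$ and $t\ge Lh$, where $L\ge8/\kappa$ is a large constant. Put $B=B(te_1,\kappa t/8)$, $B^*=B(te_1,\kappa t/4)$ and $\bar d=\operatorname{avg}_{B^*}d$.

Every simplex $T$ meeting $B$ lies in $B^*$, where $|\hat x-e_1|\le\kappa/2$. Since $\nabla v$ is constant on $T$, (5.13) gives
$$\sup_Td\le2\operatorname{avg}_Td+Ch^2/t^2.$$
The jump of $\nabla v$ across a facet $T\cap T'$ meeting $B$ is normal to that facet. Its scalar product with $\hat x$ is, up to sign, the jump of $d$. By transversality, its length is at most $(2/\kappa)(\sup_Td+\sup_{T'}d)$.

The total variation of $\nabla v$ in $B$ is therefore at most $Ch^{-1}t^N(\bar d+h^2/t^2)$. By the Poincaré inequality in $BV$ and (5.13), there is a vector $p$ such that
$$\operatorname{avg}_B|\hat x-p|\le C\big(\bar d^{\,1/2}+(t/h)\bar d+h/t\big).$$
By scale invariance, the left-hand side is bounded below independently of $t$ and $p$. For large $L$ this forces $\bar d\ge ch/t$.

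The balls $B^*$ for different $j$ are disjoint and lie in $B(0,1/2)$. There are at least $c\log(1/h)$ of them. So, for $1/2\le\varrho\le1$,
$$\int_{\mathbb S^{N-1}}\ell(\varrho\theta)\,d\theta\ge\int_{B(0,1/2)}d(x)|x|^{1-N}dx\ge c\,h\log(1/h).$$
Integrating in $\varrho$ gives the $L^1$ bound, and hence the $L^\infty$ bound. This completes the proof of Theorem 2.5. $\square$

**5.4. The case $m=k+1\ge3$.** We build a norm whose singular directions form a Cantor set. Each block of generations of this set will cost a fixed multiple of $h$.

*The body.* Let $\mathcal C\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $2^{-k}$. Let $\nu$ give mass $2^{-n}$ to each interval of generation $n$. Define the norms
$$\sigma_0(x_1,x_2)=\int|x_2-\alpha x_1|\,d\nu(\alpha),\qquad\sigma(x)=\Big(\sigma_0(x_1,x_2)^2+\sum_{i\ge3}x_i^2\Big)^{1/2}.$$
Let $Z$ be the body with support function $\sigma$. Write $e(\alpha)=e_1+\alpha e_2$ and $\Theta(\alpha)=\sigma(e(\alpha))$.

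The derivative $\Theta'(\alpha)=2\nu((-\infty,\alpha])-1$ is Hölder continuous with exponent $1/k$, and $\sigma_0$ is linear near $(0,\pm1)$. By homogeneity, $\sigma_0^2$ is locally $C^{1,1/k}$ on $\mathbb R^2$. So $\sigma$ is locally $C^{1,1/k}$ away from $0$. For $1\le|e|\le2$, $t>0$ and $\xi\in\mathbb R^N$, it follows that
$$0\le\sigma(te+\xi)-\langle\nabla\sigma(e),te+\xi\rangle\le Ct^{-1/k}|\xi|^{1+1/k}.\tag{5.14}$$
For $|\xi|\ge t/2$, the upper bound uses only that $\sigma$ is Lipschitz.

For $p,q\in Z$ and $|e|=1$, (5.14) gives
$$\langle p+q,e\rangle+\langle p-q,\xi\rangle\le\sigma(e+\xi)+\sigma(e-\xi)\le2\sigma(e)+C|\xi|^{1+1/k}.$$
Take $\xi=c|p-q|^{k-1}(p-q)$ with $c$ small. Then $\langle(p+q)/2,e\rangle\le\sigma(e)-c'|p-q|^{k+1}$, so $Z$ is $(k+1)$-convex.

*Two observations.* Let $D=\{0\}$. For $x,x'\in\Omega$ we have $\ell(x')\ge\ell(x)-[\sigma(x)+\sigma(x'-x)-\sigma(x')]$. Together with (5.14), this gives
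$$\ell(t'e+\xi')\ge\ell(te+\xi)-Ct^{-1/k}(|\xi|+|\xi'|)^{1+1/k}\quad\text{for }t'\ge2t,\tag{5.15}$$
whenever both points lie in $\Omega$.

Next, $\Theta$ does not agree with a polynomial on $\mathcal C$. Otherwise $\Theta'$ would be Lipschitz on the perfect set $\mathcal C$, whereas $\Theta'(2^{-kn})-\Theta'(0)=2^{1-n}$ and $k\ge2$. So $\Theta$ has positive distance from $\mathbb P_k$ in $L^1(\nu)$. The maximum of a function of mean zero is at least half its $L^1(\nu)$ norm. Hence there is $c_*\in(0,1]$ such that
$$\max_{\mathcal C}(\Theta-P)\ge\int(\Theta-P)\,d\nu+c_*\quad\text{for all }P\in\mathbb P_k.\tag{5.16}$$

On an interval $J=[\alpha_0,\alpha_0+2^{-kn}]$ of generation $n$, the function $y\mapsto\Theta(\alpha_0+2^{-kn}y)-2^{-(k+1)n}\Theta(y)$ is affine for $y\in[0,1]$. Thus (5.16) holds on $\mathcal C\cap J$, with the normalized restriction of $\nu$ and the constant $c_*2^{-(k+1)n}$.

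*The induction.* For a small constant $\tau$, put $\eta=\tau h$ and $t_n=2^{(k+1)n}\eta$. For $J$ of generation $n$, define
$$\mathcal L(J)=\frac1{\nu(J)}\int_J\ell(t_ne(\alpha))\,d\nu(\alpha).$$
We claim that $\tau$ and integers $n_0,n_1\ge1$ can be chosen independently of $h$ with the following property. If $J\subset[0,\kappa/2]$ has generation $n\ge n_0$ and $t_{n+n_1}\le1/2$, then some $J'\subset J$ of generation $n+n_1$ satisfies
$$\mathcal L(J')\ge\mathcal L(J)+c_*\eta/2.\tag{5.17}$$

Once $\tau$ is fixed, we take $n_0$ with $\tau2^{n_0}\ge4$ and $2^{-kn_0}\le\kappa/2$. Use Section 4 with
$$x_0=0,\quad e=e(\alpha_0),\quad a=2t_n,\quad b=3t_n,\quad\varepsilon=3\cdot2^{-kn}t_n,\quad I=[a+h,b-h].$$
Then $\varepsilon\ge2h$ and $|I|\ge t_n/2$. We have $Q\subset\Omega$ because $t_n\le1/16$, and the mesh is $\kappa/2$-transversal to $e$. Moreover,
$$t_n^{-1/k}\varepsilon^{1+1/k}=3^{1+1/k}\eta,\qquad\frac{\varepsilon^{k+1}}{h^kt_n}=3^{k+1}\tau^k.$$
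By (5.14) and (5.15), there is $C_3$, independent of $\tau,n,n_1$, such that for $\xi\in W$ and $\alpha\in J$,
$$\Delta_u(\xi)\le C_3\eta,\qquad\ell(ae+\xi)\ge\mathcal L(J)-C_3\eta,\qquad\ell(t_{n+n_1}e(\alpha))\ge\ell(be+\xi)-C_3\eta.$$
Put $K=3C_3+1$.

Suppose first that $\Delta_v(\xi)\ge K\eta$ for some $\xi\in W$. Since $\ell(be+\xi)-\ell(ae+\xi)=\Delta_v(\xi)-\Delta_u(\xi)$, the three inequalities give $\mathcal L(J')\ge\mathcal L(J)+\eta$ for every $J'$.

Otherwise, Proposition 4.12 gives $t\in I$ with $\mathcal E(t)\le CK\kappa^{-k}\tau^k\eta$. Fix $\tau$ so that this is at most $c_*\eta/2$. The segment $\Sigma_t$ contains $te(\alpha)$ for all $\alpha\in J$. So $\ell(te(\alpha))$ is within $c_*\eta/2$ of $t(\Theta-P)(\alpha)$ on $J$, for some $P\in\mathbb P_k$.

We have $t2^{-(k+1)n}\ge2\eta$. By the rescaled form of (5.16) and the monotonicity of $\ell$ along rays, some $\alpha_*\in\mathcal C\cap J$ satisfies
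$$\ell(te(\alpha_*))\ge\mathcal L(J)+c_*\eta.$$
Let $J'$ be the interval of generation $n+n_1$ containing $\alpha_*$. For $\alpha\in J'$, (5.15) with direction $e(\alpha)$ gives
$$\ell(t_{n+n_1}e(\alpha))\ge\ell(te(\alpha_*))-Ct|\alpha-\alpha_*|^{1+1/k}\ge\mathcal L(J)+\big(c_*-C2^{-(k+1)n_1}\big)\eta.$$
A large $n_1$ yields (5.17).

Starting from $J=[0,2^{-kn_0}]$, we can apply (5.17) at least $c\log(1/h)$ times. Hence $\|\ell\|_{L^\infty}\ge ch\log(1/h)$. This completes the proof of Theorem 2.4. $\square$

**5.5. Arbitrary quasi-uniform meshes.**

*Proof of Theorem 2.6.* Choose $O$ according to Haar measure and, independently, $x_0$ uniformly in $B(0,1/8)$. Work in coordinates with origin $x_0$ and axes $Oe_i$. Put $\kappa=c_4h^{1/(2k+1)}$, and define $\varepsilon$ by (5.11) with $m=\infty$. Then $\varepsilon$ is a constant multiple of $h^{2k/(2k+1)}$, so $\varepsilon\ge2h$ for small $h$.

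Fix $t\in[3/10,2/5]$ and a facet. The facet fails to be $\kappa$-transversal to $Oe_1$ with probability at most $C\kappa$. Given $O$, it meets $\Sigma_t$ with probability at most $C\varepsilon h^{N-1}$. There are at most $Ch^{-N}$ facets. So $\Sigma_t$ meets a facet that is not $\kappa$-transversal with probability at most
$$C\kappa\varepsilon/h=Cc_3c_4^{(2k+1)/(k+1)},$$
which is at most $1/2$ for small $c_4$.

By Fubini's theorem, there is a pair $(O,x_0)$ for which the set $I$ of the remaining $t$ has measure at least $1/20$. The proof of (5.12) uses transversality only on the segments $\Sigma_t$ with $t\in I$. It gives $\|\ell\|_{L^\infty}\ge c\varepsilon$. $\square$

**5.6. A polyhedral example on the unit square.** The polygon used in [8, Section 5.8] is
$$Z=\{p\in[-1,1]^2:\ p_1+p_2\le1/5\}.$$
We take $\Omega=(0,1)^2$ and $D=\partial\Omega$. Let $\mathcal T_h$ be a uniform grid of squares, each cut along its diagonal of direction $(1,-1)$.

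**Proposition 5.14.** *For this problem, every $k\ge1$ and $h\le h_0$,*
$$c\,h^{k/(k+1)}\le\min_{v\in\mathcal K_h}\|u-v\|_{L^\infty}\le C\,h^{k/(k+1)},\qquad\|u-u_h\|_{L^1}\ge c\,h^{2k/(k+1)}.$$
*The same bounds hold when $v=0$ is imposed on $\partial\Omega$.*

*Proof.* The upper bound is Theorem 2.3. The solution is
$$u(x)=\min\{x_1/5,\ x_2/5,\ 1-x_1,\ 1-x_2\}.$$
Indeed, this function is a subsolution that vanishes on $\partial\Omega$. It is maximal because $\sigma(1,1)=1/5$ and $\sigma(-e_1)=\sigma(-e_2)=1$.

The mesh is $1$-transversal to $e=(1,1)$. Take $x_0=0$, and take $a,b,I$ as in Section 5.1. For small $\varepsilon$ we have $u(te+ye_2)=(t+\min\{y,0\})/5$ on $Q$. Thus $\Delta_u=0$, and Corollary 4.13 applies with $K=1$, $\eta=c\varepsilon$ and $\varepsilon=c'h^{k/(k+1)}$. Inequality (4.10) gives $\|\ell\|_{L^\infty}\ge c\varepsilon$. Averaging it over $b$ gives $\|\ell\|_{L^1}\ge c\varepsilon^2$. $\square$

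For the quadratic elements used in [8], the maximum error on this mesh is therefore at least $ch^{2/3}$, although $u$ is piecewise affine. If the squares are cut along the other diagonal, then $\min\{x_1,x_2\}/5$ belongs to $\mathcal X_h$ and this obstruction disappears.
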